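# The Number of Min–Max Partitions of Graphs and Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A minmax $k$-partition of a weighted hypergraph splits the vertices into $k$ non-empty parts so that the largest cut value of a part is as small as possible. Chandrasekaran and Chekuri find one by generating $n^{O(k^2)}$ candidates. We ask how many optimum solutions there can be when $k$ is fixed and $n$ grows, identifying solutions that cut the same hyperedges. The answer is $n^{k^2/2+O(k)}$ for hypergraphs and $n^{k^2/3+O(k)}$ for graphs. For hypergraphs with generic weights it is exactly $\Theta(n^{\binom{k-1}{2}})$. The lower bounds settle a question left open by Beideman, Chandrasekaran, and Wang. The upper bounds improve the previous leading terms, which were $4k^2$ for hypergraphs and $k^2/2$ for graphs. Our examples also show that the quadratic exponent in the running time of the Chandrasekaran–Chekuri algorithm cannot be removed by a better analysis, even on graphs.

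**Keywords** Hypergraphs · Submodular Functions · Partitioning · Counting Cuts

## 1 Introduction

Let $G=(V,E)$ be a hypergraph on $n$ vertices with positive hyperedge weights $w$, and let $2\le k\le n$. For $U\subseteq V$, let $\overline U=V-U$. The *cut-set* $\delta(U)$ consists of the hyperedges that meet both $U$ and $\overline U$, and the *value* of $U$ is $d(U)=w(\delta(U))$. A partition $(V_1,\dots,V_k)$ of $V$ into non-empty parts is a *minmax $k$-partition* if it minimizes $\max_i d(V_i)$. In that case, $\bigcup_i\delta(V_i)$ is a *minmax $k$-cut-set*. We count cut-sets because a single spanning hyperedge already makes every partition optimum. Throughout, $k$ is fixed: "bounded" means bounded by a function of $k$, and constant factors may depend on $k$.

Chandrasekaran and Chekuri [3] compute a minmax $k$-partition of any symmetric submodular function with $n^{O(k^2)}$ evaluations. Building on their method, Beideman, Chandrasekaran, and Wang [2] showed that a hypergraph has $O(n^{4k^2-2k})$ minmax $k$-cut-sets. They also gave graphs with $n^{\Omega(k^2)}$ of them, but only with $n$ bounded in terms of $k$. They left open whether this can happen for fixed $k$ and arbitrary $n$. We show that it can, and we determine the leading term of the exponent.

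**Theorem 1.1** *For fixed $k\ge2$, the maximum number of minmax $k$-cut-sets in a weighted $n$-vertex hypergraph is $\Omega(n^{(k^2-3k+2)/2})$ and $O(n^{(k^2+7k)/2})$.*

For graphs, the leading term is smaller.

**Theorem 1.2** *For fixed $k\ge2$, the maximum number of minmax $k$-cut-sets in a weighted $n$-vertex graph is $\Omega(n^{k^2/3-3k})$ and $O(n^{k^2/3+8k})$.*

Call the weights *generic* if distinct sets of hyperedges have distinct total weights. Generic weights make the minimum-weight $k$-cut-set unique. The minmax objective behaves very differently, and here we find the exact exponent.

**Theorem 1.3** *For fixed $k\ge2$, the maximum number of minmax $k$-cut-sets in an $n$-vertex hypergraph with generic weights is $\Theta(n^{\binom{k-1}{2}})$.*

### 1.1 Motivation and Related Problems

*Minsum objective.* A graph has $O(n^k)$ minimum $k$-cuts, and the cycle attains this bound. More generally, Gupta, Harris, Lee, and Li [7] showed that $O(n^{\alpha k})$ $k$-cuts are within a factor $\alpha$ of the minimum. Cong and Xu [5] recently sharpened the exponent to $\lfloor\alpha k\rfloor$. A minmax $k$-partition of a graph is a $(k/2)$-approximate minimum $k$-cut, so these results give the exponent $k^2/2$. This is the best earlier bound for graphs that we know of. Theorem 1.2 improves it for $k>48$, while Theorem 1.1 improves the bound of [2] for every $k$.

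*Limits of enumeration.* Our lower bounds apply to every algorithm that lists all optimum cut-sets. The algorithm of [3] is only guaranteed to list the *lexicographically maximal* optimum partitions. Corollary 4.1 shows that a graph can have $\Omega(n^{k^2/3-5k})$ of these as well. We do not claim a lower bound for arbitrary algorithms that find a single optimum.

### 1.2 Technical Overview and Main Structural Result

As observed in [3], Gomory–Hu trees can be uninformative for the minmax objective. Our main structural result supplies a different tree-like family, which serves all $k$ at once.

**Theorem 1.4** *For every symmetric submodular function $f:2^V\to\mathbb R$, there is a laminar family $\mathcal L$ with the following property. Let $2\le k\le |V|$, and suppose $f(U)$ is less than the optimum minmax $k$-partition value of $f$. Then $U$ or $\overline U$ is the symmetric difference of at most $k-2$ members of $\mathcal L$.*

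Thus $O(n^{k-2})$ sets lie below the optimum, which is tight for a star. The family $\mathcal L$ consists of the robust separations of a tie-breaking function. This notion and its laminarity come from tangle theory [6, 11]. What we add is the bound $k-2$.

For hypergraphs, we deduce that each part has $O(n^{k+1})$ possible cut-sets. Choosing the parts independently would give an exponent near $k^2$. However, a vertex cannot leave one part without entering another, and a parity lemma turns this into a square-root saving. Most of the work goes into cut-sets that leave many components, since these do not determine their parts.

In the extremal graphs, the optimum solutions differ in which leaves are sent from one part to another. A part that receives $a$ leaves and sends $b$ leaves must satisfy $a+2b\le k+O(1)$, with one possible exception. Summing over the parts gives $k^2/3$. For the upper bound, we identify sets that play the role of leaves in an arbitrary graph.

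**Organization.** Section 2 contains Theorem 1.4 and the counting tools. Section 3 treats hypergraphs and Section 4 treats graphs. Section 5 lists open questions.

## 2 Main Structural Theorem

Let $\lambda$ be the optimum value for $G$. We assume $\lambda>0$, since otherwise the only minmax $k$-cut-set is empty. A set $U$ is *cheap* if $d(U)<\lambda$ and *tight* if $d(U)=\lambda$. An *$(S,T)$-cut* is a set $U$ with $S\subseteq U\subseteq V-T$.

For each hyperedge $e$, the indicator of $e\in\delta(\cdot)$ is symmetric and submodular. Any such function $f$ is also *posimodular*, meaning that $f(A-B)+f(B-A)\le f(A)+f(B)$. Since no $k$-partition has only cheap parts, we have the following.

**Observation 2.1** *No $k-1$ disjoint non-empty cheap sets have a cheap union different from $V$.*

**Observation 2.2** *If $F\subseteq E$ and $w(F)\le\lambda$, then every $e\in F$ misses at most $k-2$ components of $G-F$.*

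***Proof*** A union of components missed by $e$ has its cut-set inside $F-e$, so it is cheap. Now apply Observation 2.1. □

The *trace* of $U$ on $Y$ is $U\cap Y$. A family *shatters* $Y$ if every subset of $Y$ is the trace of a member. Its *VC-dimension* is the largest size of a shattered set. By the Sauer–Shelah lemma, the VC-dimension is bounded if and only if the number of traces on any $m$ points is at most $m^{O(1)}$. In particular, taking symmetric differences of boundedly many sets preserves bounded VC-dimension.

### 2.1 Proof of Theorem 1.4

Let $g$ be the cut function of a spanning star whose weights are distinct powers of two. Put $h=f+\gamma g$ for a sufficiently small $\gamma>0$. Then $h$ is symmetric and submodular, and $h(X)\le h(Y)$ implies $f(X)\le f(Y)$. Moreover, $h(X)=h(Y)$ only if $Y\in\{X,\overline X\}$.

A non-empty set $X\ne V$ *splits* if it is the disjoint union of two sets of smaller $h$-value. It is *prime* if neither $X$ nor $\overline X$ splits. If $X$ does not split, then every partition of $X$ into two non-empty sets has a part of larger $h$-value.

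**Claim 2.1** *If $X$ and $Y$ are prime, then one of the four corners $X\cap Y$, $X-Y$, $Y-X$, $\overline{X\cup Y}$ is empty.*

***Proof*** Suppose not, and say $h(X)<h(Y)$. Each of $Y$ and $\overline Y$ contains a corner of $h$-value above $h(Y)$. Opposite corners have total $h$-value at most $h(X)+h(Y)$, so the opposites of these two corners have $h$-value below $h(X)$. In particular, the two heavy corners are not opposite to each other, and hence their union is $X$ or $\overline X$. The two light corners then split the other side of $X$, a contradiction. □

Consequently, the prime sets that avoid a fixed vertex form a laminar family $\mathcal L$.

Let $U\ne\emptyset,V$ be as in the theorem. Start from $\{U,\overline U\}$ and split parts for as long as possible. Each step adds one part, and all parts have $f$-value at most $f(U)$. So we never reach $k$ parts, and we end with a partition $\mathcal P$ into at most $k-1$ sets that do not split.

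**Claim 2.2** *If a union $X$ of parts of $\mathcal P$ splits, then it splits into two unions of parts.*

***Proof*** Choose a split $(A,B)$ of $X$ that minimizes $h(A)+h(B)$. Suppose a part $Q$ meets both $A$ and $B$. As $Q$ does not split, we may assume $h(Q\cap A)>h(Q)$. Submodularity gives $h(A\cup Q)<h(A)$. Since $Q-B=Q\cap A$, posimodularity gives $h(B-Q)<h(B)$. Thus $(A\cup Q,B-Q)$ is a better split, a contradiction. □

Modulo complementation, the unions of parts form a vector space over $\mathrm{GF}(2)$ of dimension at most $k-2$. By Claim 2.2 and induction on $h$, its prime members span it. Expressing $U$ in a basis of prime members proves the theorem. □

### 2.2 Tight Sets

We handle tight sets through minimum terminal cuts, using their lattice structure (see [10]).

**Lemma 2.1** *Let $\mathcal R$ be the family of minimum $(S,T)$-cuts, and suppose their value is at most $\lambda$.*

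(i) *The members of $\mathcal R$ have $O(n^2)$ distinct cut-sets.*

(ii) *A subfamily with boundedly many members per cut-set has bounded VC-dimension.*

***Proof*** The family $\mathcal R$ is closed under union and intersection. So there is a poset of disjoint non-empty *blocks* such that the members of $\mathcal R$ are obtained by adding an ideal of blocks to the least member. Since $d$ is constant on $\mathcal R$, each hyperedge indicator is modular on $\mathcal R$.

Say that a block $A$ *can be added* to $X\in\mathcal R$ if $A\cap X=\emptyset$ and $X\cup A\in\mathcal R$. By modularity, the resulting change in each indicator does not depend on $X$. Call $A$ *active* if some indicator changes.

Let $A$ be active. As the total weight does not change, some hyperedge $e$ lies in $\delta(X\cup A)-\delta(X)$ for every $X$ to which $A$ can be added. This $e$ is disjoint from all such $X$. Now let $U_1,U_2\in\mathcal R$ both have $A$ as a maximal block. Then $e$ crosses both sets and misses both of their differences. Applying posimodularity to the other hyperedges gives

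$$d(U_1-U_2)+d(U_2-U_1)<2\lambda. \tag{1}$$

The members with $A$ maximal correspond to the ideals of the poset $P_A$ of blocks incomparable with $A$. We claim that no two ideals $I,J$ of $P_A$ have $|I-J|,|J-I|\ge k-1$. Otherwise, list the first $k-1$ blocks of each difference in a linear extension. By Observation 2.1, each list has a run of consecutive blocks whose union is not cheap. Adding suitable prefixes of the two lists to $I\cap J$ gives two members whose differences are these two runs. This contradicts (1).

It follows that antichains of $P_A$ have at most $2k-3$ blocks. By Dilworth's theorem, $P_A$ is a union of at most $2k-3$ chains. Two ideals of equal size differ by at most $k-2$ blocks on each chain. Hence $P_A$ has $O(1)$ ideals of each size, and $O(n)$ ideals in total.

For (i), take a member that is minimal among those with its cut-set. Either it is the least member, or its maximal blocks are active. There are $O(n^2)$ such members.

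For (ii), suppose the subfamily shatters $r\ge2k-1$ vertices. They lie in distinct incomparable blocks $A_1,\dots,A_r$. By the bound on antichains, none of these is active. Let $B$ be the member given by the blocks strictly below some $A_j$, and let $F=\delta(B)$. Then $\delta(B\cup A_j)=F$, so each $A_j$ is a union of components of $G-F$.

Consider a member that contains at least $k-1$ of the $A_j$ and omits at least $k-1$ of them. By Observation 2.2, its cut-set contains $F$, and hence equals $F$. The number of such members of the subfamily grows with $r$, so $r$ is bounded. □

**Corollary 2.1** *There are $O(n^{k+1})$ cut-sets $\delta(U)$ of weight at most $\lambda$. A family of cheap or tight sets has bounded VC-dimension if it has boundedly many tight members per cut-set.*

***Proof*** Let $Y=\{y_1,\dots,y_m\}\subseteq V$. By Theorem 1.4, cheap sets have $O(m^{k-2})$ traces on $Y$. Let $U$ be a tight set with a different trace, and let $j$ be least such that no cheap set agrees with $U$ on $Y_j=\{y_1,\dots,y_j\}$. Then $U$ is a minimum $(Y_j\cap U,Y_j-U)$-cut.

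This terminal pair is determined by $j$ and the trace of a cheap set that agrees with $U$ on $Y_{j-1}$. So only $O(m^{k-1})$ pairs arise. Taking $Y=V$ and applying Lemma 2.1(i) proves the first statement. Lemma 2.1(ii) gives $m^{O(1)}$ traces for each pair, which proves the second. □

The next lemma is a variant of the uncrossing theorem of [3, Theorem 2.1], and uses the same argument.

**Lemma 2.2** *A minimum $(S_0,T_0)$-cut $U$ with $d(U)\le\lambda$ is a minimum $(S,T)$-cut for some $S\subseteq S_0$ and $T\subseteq T_0$ with $|S|,|T|\le k-1$.*

***Proof*** Choose $S$ and $T$ minimal, and suppose $u_1,\dots,u_k\in S$ are distinct. Let $B_j$ be a minimum $(S-u_j,T)$-cut. By minimality, $B_j$ is cheap and omits $u_j$.

If $X\cap T=\emptyset$, then $d(X\cup B_j)\ge d(B_j)$, and so $d(X\cap B_j)\le d(X)$. Hence $B=B_1\cap\dots\cap B_{k-1}$ is cheap. The cheap sets $\overline{B_1},\dots,\overline{B_{k-1}},B$ cover $V$, and $u_j$ lies only in the $j$th of them.

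Whenever two of these sets overlap, posimodularity lets us remove the overlap from one of them without raising its value. We end with a $k$-partition into cheap sets, a contradiction. The argument for $T$ is symmetric. □

### 2.3 Parity Lemma

The following lemma combines order shattering [1] with Shearer's inequality [4]. Kane and Tao [8] study a related count for families with no restriction on VC-dimension.

**Lemma 2.3** *Let $\mathcal U_1,\dots,\mathcal U_k$ be families of bounded VC-dimension on a finite ground set. Let $\mathcal A\subseteq\prod_i\mathcal U_i$ consist of tuples that all have the same symmetric difference. Then $|\mathcal A|=O(\prod_i|\mathcal U_i|^{1/2})$.*

***Proof*** Let the ground set be $[m]$. For a family $\mathcal U$, let $\mathcal U^0$ consist of the members that omit $m$. Let $\mathcal U^1$ consist of the other members, with $m$ deleted. Put $\mathrm{sh}(\mathcal U)=\mathcal U$ if $m=0$, and otherwise put

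$$\mathrm{sh}(\mathcal U)=\mathrm{sh}(\mathcal U^0)\cup\mathrm{sh}(\mathcal U^1)\cup\{S+m: S\in\mathrm{sh}(\mathcal U^0)\cap\mathrm{sh}(\mathcal U^1)\}.$$

By induction, $|\mathrm{sh}(\mathcal U)|=|\mathcal U|$, and $\mathcal U$ shatters every member of $\mathrm{sh}(\mathcal U)$.

Call a tuple $(S_1,\dots,S_k)$ *even* if every element lies in an even number of the $S_i$. We show by induction on $m$ that $\prod_i\mathrm{sh}(\mathcal U_i)$ contains at least $|\mathcal A|$ even tuples. The case $m=0$ is trivial.

Divide $\mathcal A$ into classes $\mathcal A_c$ according to the incidence vector $c\in\{0,1\}^k$ of the element $m$. All vectors that occur have the same parity. By induction, each class yields $|\mathcal A_c|$ even tuples in $\prod_i\mathrm{sh}(\mathcal U_i^{c_i})$. Suppose one tuple arises from the vectors $c^1,\dots,c^j$. For each $l\le j$, add $m$ to those $S_i$ with $c^l_i\ne c^1_i$. This gives $j$ distinct even tuples in $\prod_i\mathrm{sh}(\mathcal U_i)$, and completes the induction.

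It remains to count even tuples. The sets $S_i$ have bounded size. List their union as a sequence, and fix which positions belong to which $S_i$. There are $O(1)$ such patterns. Each position belongs to at least two sets, and the projection onto the positions of $S_i$ takes $O(|\mathcal U_i|)$ values. Shearer's inequality states that if some projections cover every coordinate at least twice, then the square of the number of sequences is at most the product of the projection sizes. The lemma follows. □

## 3 Hypergraphs

### 3.1 Proof of Theorem 1.3

*Lower bound.* The case $k=2$ is trivial, so let $k\ge3$ and $n\ge k^2$. For each $(k-2)$-subset $A\subseteq V$, take a *large* hyperedge $V-A$ with weight in $[2k,4k]$. Add a matching of $\lfloor n/2\rfloor$ edges with weights in $[1,2]$. Choose the weights to be generic, and let $W$ be the total weight of the large hyperedges.

The largest part of any $k$-partition contains at least $k-1$ vertices and omits at least $k-1$ vertices. Every large hyperedge crosses it, so $\lambda\ge W$.

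Choose any $\binom{k-1}{2}$ matching edges and index them by the pairs $\{i,j\}\subseteq[k-1]$. Put one end of the edge $\{i,j\}$ in $V_i$ and the other in $V_j$. Put all remaining vertices in $V_k$, so that $d(V_k)=W$. For $i<k$, we have $|V_i|=k-2$, and the large hyperedge $V-V_i$ does not cross $V_i$. Hence

$$d(V_i)\le W-2k+2(k-2)<W.$$

Every choice is therefore optimum, and distinct sets of matching edges give distinct cut-sets.

*Upper bound.* With generic weights, all tight sets have the same cut-set $F_0$. Given an optimum partition, index it so that $V_k$ is tight. Let $X_j$ be the set of vertex pairs that lie in a common component of $G-F_0$ and are separated by $V_j$. Together with $F_0$, these sets determine the cut-set of the partition. Their symmetric difference is empty.

If $V_j$ is tight, then $X_j=\emptyset$. By Theorem 1.4, each of $X_1,\dots,X_{k-1}$ therefore ranges over a family of size $O(n^{k-2})$ and bounded VC-dimension, while $X_k$ is fixed. Lemma 2.3 gives the bound $O(n^{(k-1)(k-2)/2})$. □

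### 3.2 Cut-Sets with Many Components

For a cut-set $F=\delta(U)$ of weight at most $\lambda$, fix an ordering of the components of $G-F$ by non-increasing size. The first $3k^2$ components are *leading*. We call $F$ *wide* if there are more than $3k^2$ components. In that case, $w(F)=\lambda$ by Observation 2.1.

For wide $F$, let $\sigma(F)$ be the size of the $k$th component. A component is *small* if its size is at most $\sigma(F)$. Every component is small or leading. Let $G_s$ be obtained from $G$ by deleting all wide cut-sets $F$ with $\sigma(F)\ge s$.

**Lemma 3.1** *If $F$ is wide, then every small component $Q$ of $G-F$ is a component of $G_{\sigma(F)}$.*

***Proof*** Let $F'$ be a wide cut-set that contains a hyperedge $e\subseteq Q$. It suffices to show that $\sigma(F')<\sigma(F)$. By Observation 2.2, $e\notin F$. Hence $a:=w(F'-F)=w(F-F')$ is positive.

Suppose two components of $G-F'$ each meet both $Q$ and $\overline Q$. Each of them contains a hyperedge of $F-F'$, and one of them, say $R$, contains at most weight $a/2$ of $F-F'$. By Observation 2.2, $R$ meets at least $2k-2$ components of $G-F$ other than $Q$. Since $e\subseteq Q$, some $k-1$ of these, say $Q_1,\dots,Q_{k-1}$, together contain less than weight $a/2$ of $F'-F$.

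Consider a hyperedge that crosses a union of sets $R\cap Q_j$. It lies in $F\cap F'$, or it lies in $F-F'$ and inside $R$, or it lies in $F'-F$ and inside some $Q_j$. So every such union has value less than $(\lambda-a)+a/2+a/2=\lambda$. This contradicts Observation 2.1.

Thus at most one component of $G-F'$ meets both $Q$ and $\overline Q$. At most $k-2$ components miss $Q$, since they also miss $e$. So one of the $k$ largest lies inside $Q$. The containment is proper, because $e$ meets other components too. Therefore $\sigma(F')<|Q|\le\sigma(F)$. □

### 3.3 Proof of Theorem 1.1

The lower bound follows from Theorem 1.3. For the upper bound, we encode minmax $k$-cut-sets by tuples to which Lemma 2.3 applies.

*Step 1: Choosing a partition.* Fix a minmax $k$-cut-set $F$. Consider partitions $(V_1,\dots,V_k)$, now allowing empty parts, with all values at most $\lambda$ and with $\bigcup_j\delta(V_j)=F$. Choose one that minimizes $\sum_jd(V_j)$, and put $F_j=\delta(V_j)$. If $j\ne i$ and $C$ is a union of components of $G-F_i$, then

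$$\delta(V_j\cap C)\subseteq F_j. \tag{2}$$

Indeed, a hyperedge crossing $V_j\cap C$ either lies in $F_i$, and so meets $V_i$, or lies inside $C$.

**Claim 3.1** *If $F_i$ is wide and $F_j\ne F_i$, then $V_j$ meets at most $k-1$ components of $G-F_i$.*

***Proof*** Suppose it meets at least $k$. If $V_j$ is cheap, select any $k-1$ of them. If $V_j$ is tight, then some $e\in F_j-F_i$ exists. It lies in a single component, and we select $k-1$ other components that meet $V_j$. By (2), the intersections of $V_j$ with the selected components violate Observation 2.1. □

For each wide cut-set among the $F_i$, designate one part with that cut-set as its *owner*. If several parts share it, then by Claim 3.1 they together contain all but at most $k^2$ components. Redistribute their union so that each non-owner gets $k-1$ leading components and the owner gets the rest. By Observation 2.2, no $F_j$ changes. From now on, $(V_1,\dots,V_k)$ denotes the resulting partition.

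*Step 2: Moving components.* Each owner now takes one turn. In its turn, owner $i$ repeatedly absorbs a small component of $G-F_i$ that lies within a single other part, provided that its own cut-set remains $F_i$. The turn ends when no such move is possible.

A move affects only hyperedges of $F_i$, so it preserves $F$. By (2), the cut-set of the losing part can only shrink. By the minimality in Step 1, it does not shrink. So every $F_j$ stays fixed, and (2) and Claim 3.1 hold throughout.

Non-owners only lose vertices. Hence owner $i$ always contains all but at most $k^2$ components of $G-F_i$. The set $Z$ of vertices that ever move is therefore a union of at most $k^3$ small components.

**Claim 3.2** *Each $V_j$ is a minimum $(V_j-Z,\overline{V_j}-Z)$-cut.*

***Proof*** We first show that every $e\in F_j$ meets $V_j-Z$. A non-owner ends as $V_j-Z$ and still has cut-set $F_j$, so this case is clear.

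An owner grows during its turn and shrinks at all other times. Thus no vertex of a component moves if the owner holds that component both at the start of its turn and at the very end. All but at most $2k^2$ components are of this kind, and $e$ meets one of them by Observation 2.2.

The hyperedge $e$ also lies in some $F_l$ with $l\ne j$, so it meets $\overline{V_j}-Z$ too. Hence $F_j$ is contained in the cut-set of every $(V_j-Z,\overline{V_j}-Z)$-cut. □

By Lemma 2.2, each $V_j$ is a minimum $(S_j,T_j)$-cut for some sets $S_j,T_j$ of size at most $k-1$ that avoid $Z$.

*Step 3: Describing the parts.* Let $\Sigma=\{\sigma(F_i):F_i\text{ is wide}\}$. There are $O(n^k)$ possibilities for $\Sigma$, and we fix one. Let $\mathcal Q$ be the family of components of the hypergraphs $G_s$ with $s\in\Sigma$. It is a union of at most $k$ partitions of $V$. By Lemma 3.1, it contains all the small components considered above.

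Let $\mathcal B$ consist of the pairs $(B,F')$ of the following two types:

1. $F'$ is a cut-set of weight at most $\lambda$, and $B$ or $\overline B$ is a union of leading components of $G-F'$.
2. $B$ is the symmetric difference of a cheap set and a member of $\mathcal Q$, and $F'=\delta(B)$.

In type 1, $\delta(B)\subseteq F'$, with equality if $B$ is tight. So Theorem 1.4 and Corollary 2.1 show that $|\mathcal B|=O(n^{k+1})$, and that the sets $B$ form a family of bounded VC-dimension.

For a non-owner $j$, let $W_j=V_j$ and $\mathcal S_j=\emptyset$. For an owner $j$, let $W_j$ be its part at the end of its turn. There are two cases at that moment.

- Some small component $Q$ of $G-F_j$ lies within a single other part. Then $\delta(W_j\cup Q)\subsetneq F_j$, so $W_j\cup Q$ is cheap. Put $\mathcal S_j=\emptyset$.
- Every small component outside $W_j$ meets at least two parts. Let $\mathcal S_j$ be the set of these components.

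Put $B_j=W_j\cup\bigcup\mathcal S_j$. Then $(B_j,F_j)\in\mathcal B$ for every $j$. The pair has type 2 in the first case, and type 1 otherwise.

Say that $Q\in\mathcal Q$ is *listed by* $F_j$ if it contains both a hyperedge of $F_j$ and a component of $G-F_j$. By Observation 2.2, $F_j$ cannot list $k$ disjoint sets. So it lists at most $k^2$ members of $\mathcal Q$.

Every $Q\in\mathcal S_i$ is connected and meets two parts. Hence it contains a hyperedge of $F_j\cap F_l$ for some $j<l$, both different from $i$. By (2), $Q$ is listed by both $F_j$ and $F_l$. Assign one such pair $j<l$ to $(Q,i)$.

*Step 4: Sampling and encoding.* Mark each member of $\mathcal Q$ independently with probability $1/2$, and let $V'$ be the set of vertices in no marked member. Call $F$ *good* if $V'$ avoids $Z$ and contains every $S_j\cup T_j$.

For this, it suffices that the at most $k^3$ members forming $Z$ are marked and the at most $2k^3$ members meeting the terminals are unmarked. These two collections are disjoint. So $F$ is good with probability at least $2^{-3k^3}$. Fix $V'$ so that at least this fraction of the minmax $k$-cut-sets with the given $\Sigma$ are good.

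We encode a good $F$ by subsets $X_1,\dots,X_k$ of $V'\cup(\mathcal Q\times[k])$. Start with $X_j=B_j\cap V'$. For each $i$ and each $Q\in\mathcal S_i$, with assigned pair $j<l$, do the following:

- Add the token $(Q,i)$ to both $X_j$ and $X_l$.
- Replace $X_j$ by $X_j\triangle(Q\cap V')$.

The sets $W_j\cap V'=V_j\cap V'$ partition $V'$, and each token appears twice. Therefore $X_1\triangle\cdots\triangle X_k=V'$.

Given $(B_j,F_j)$, there are $O(1)$ possibilities for $X_j$, since only listed sets are used. Moreover, $X_j$ differs from $B_j\cap V'$ by boundedly many tokens and traces of members of $\mathcal Q$. So $X_j$ ranges over a family of size $O(n^{k+1})$ and bounded VC-dimension. By Lemma 2.3, there are $O(n^{k(k+1)/2})$ encodings.

The tokens reveal every $\mathcal S_i$ and every assigned pair, so an encoding determines all the sets $V_j\cap V'$. Since $V'\supseteq S_j\cup T_j$, the set $V_j$ is a minimum $(V_j\cap V',V'-V_j)$-cut. Lemma 2.1(i) leaves $O(n^2)$ possibilities for each $F_j$. The total number of minmax $k$-cut-sets is therefore

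$$O\big(n^k\cdot n^{k(k+1)/2}\cdot n^{2k}\big)=O\big(n^{(k^2+7k)/2}\big).\qquad\square$$

## 4 Graphs

In this section, $G$ is a graph, and $w(X,Y)$ is the weight of the edges between disjoint sets $X$ and $Y$.

### 4.1 Lower Bound

The lower bound in Theorem 1.2 is trivial for $k<8$. For $k\ge8$, put

$$s=\lfloor2(k-1)/3\rfloor,\qquad r=k-1-s,\qquad b=\lceil k/2\rceil-3.$$

Then $k/2\le s<k-2$ and $r\le s\le2r$.

Take a vertex $z$ and $s$ *hubs*. Join $z$ to each hub with weight $(k-2)/s$. Join every two hubs with weight

$$\alpha=\frac{k/2-(k-2)/s}{s-1}\in(0,1).$$

Attach the remaining vertices to the hubs, as evenly as possible, as leaves with edges of weight $1$.

Ignoring the leaves, a set of $j$ hubs has value $\varphi(j)=j(s-j)\alpha+j(k-2)/s$. We have $\varphi(1)=k/2$, $\varphi(2)=k-2\alpha$, and $\varphi(s)=k-2$. By concavity, $\varphi(j)>k-2$ for $2\le j<s$.

**Claim 4.1** *If a $k$-partition has all values at most $k-2$, then $\{z\}$ is a part and the hubs lie in distinct parts.*

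***Proof*** Suppose $j$ hubs lie outside the part of $z$. If $j=0$, then at least $k-1$ leaf edges leave that part. If $j=1$, then $k-2$ parts consist of leaves, and the other two have total value at least $k+(k-2)$. Both cases are impossible, and $\varphi$ rules out $2\le j<s$. Hence $j=s$, and the part of $z$ can contain no leaf.

Likewise, a part with two or more hubs would have to contain all hubs and all leaves. That would leave only two parts. □

Thus $\lambda\ge d(\{z\})=k-2$. Now choose any $b$ leaves at each hub. Form the part $\{z\}$, and one part for each hub together with its unchosen leaves. Divide the chosen leaves among $r$ further parts, each taking the chosen leaves of one or two hubs.

The hub parts have value $k/2+b<k-2$, and the leaf parts have value at most $2b<k-2$. So every choice is optimum. This gives $\Omega(n^{sb})$ distinct cut-sets, where

$$sb\ge(k-2)(k-6)/3\ge k^2/3-3k.$$

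Following [3], an ordered optimum partition is *lexicographically maximal* if no optimum partition agrees with it on the first $i-1$ parts and strictly enlarges the $i$th, for any $i$.

**Corollary 4.1** *For fixed $k\ge8$, these graphs have $\Omega(n^{k^2/3-5k})$ lexicographically maximal minmax $k$-partitions. Hence Algorithm Partition of [3] takes at least this much time on them.*

***Proof*** List the hubs cyclically $b$ times, and choose a distinct leaf of the corresponding hub for each entry. Let $r'=\lfloor(sb-r)/(k-2)\rfloor\le r$. Let $V_1,\dots,V_{r'}$ be the first $r'$ groups of $k-2$ consecutive leaves. Using $r-r'$ further leaves as singleton parts extends these sets to an optimum partition.

Each of $V_1,\dots,V_{r'}$ has value $k-2$ and contains at most two leaves of any hub. By Claim 4.1, a strictly larger part of an optimum partition would contain exactly one hub. Its value would be at least $k/2+k-4>k-2$, which is impossible.

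Choosing the later parts successively maximal therefore gives a lexicographically maximal partition that begins with $V_1,\dots,V_{r'}$. There are $\Omega(n^{r'(k-2)})$ such beginnings, and $r'(k-2)\ge k^2/3-5k$. The proof of [3, Theorem 3.1] shows that the algorithm generates every lexicographically maximal partition. □

### 4.2 Solid Sets

We now turn to an arbitrary graph. Start with the partition $\{V\}$. While some set of value below $\lambda/k$ cuts a class, split that class accordingly. After $k-1$ steps we would have $k$ cheap classes, so the process stops earlier. Call the final classes *zones*, and let $R$ contain one vertex from each zone.

Every set of value below $\lambda/k$ is a union of zones, and every union of zones is cheap. In particular,

$$d(X)\ge\lambda/k\quad\text{for every non-empty }X\subseteq V-R. \tag{3}$$

A sequence of sets $U_1,\dots,U_m$ is *homogeneous* if each vertex has an index $j$ such that its membership in $U_i$ is constant for $i<j$ and constant for $i>j$.

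**Lemma 4.1** *For every $m$ there is $m'=m'(k,m)$ such that any $m'$ distinct sets of value at most $2\lambda$ include a homogeneous sequence of length $m$.*

***Proof*** We use tree packing, as in [12]. Add a path through $R$ with edges of weight $\lambda/k$. By (3), the new graph has minimum cut at least $\lambda/k$. The theorem of Nash-Williams and Tutte [9, 13] gives a random spanning tree that contains each edge $e$ with probability at most $2kw(e)/\lambda$. Our sets now have value at most $3\lambda$. So for some tree, at least half of them are crossed by at most $12k$ tree edges.

Root this tree. Each of these sets $U_i$, or its complement, is the symmetric difference of the subtrees $D_{i,1},\dots,D_{i,t}$ below its crossing edges. Pass to a subfamily in which $t$ and the side of the root are fixed. By Ramsey's theorem, we may also assume, for all $p,q$ and all $i\ne j$, that whether $D_{j,q}\subseteq D_{i,p}$ depends only on $p$, $q$, and whether $i<j$.

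A vertex in none of the subtrees has constant membership. For any other vertex $v$, let $D_{j,q}$ be a smallest subtree containing it. Then $v\in D_{i,p}$ if and only if $D_{j,q}\subseteq D_{i,p}$. So $j$ is the required index. □

Put $\varepsilon=\lambda/(4k^6)$. A non-empty set $U$ is *solid* if both of the following hold:

- $w(X,U-X)\ge\varepsilon$ for every non-empty $X\subsetneq U$.
- $w(X,\overline U-X)\ge\varepsilon$ for every non-empty $X\subseteq\overline U-R$.

**Lemma 4.2** *Consider a family of solid sets of value at most $2\lambda$ that share a vertex. Suppose that for any two members, one of their two differences is non-empty and cheap. Then the family has bounded size.*

***Proof*** Otherwise, take a long homogeneous sequence $U_1,\dots,U_m$ from it. For $1<j<m$, let $X_j$ be the set of vertices that lie only in $U_j$. Let $Y_j$ be the set of vertices that lie in all the sets except $U_j$.

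By homogeneity, $U_j-X_j\subseteq U_1\cup U_m$. So the edges between $X_j$ and $U_j-X_j$ lie in $\delta(U_1)\cup\delta(U_m)$. These edge sets are disjoint for distinct $j$, and each has weight at least $\varepsilon$ when $X_j\ne\emptyset$. Hence at most $4\lambda/\varepsilon$ of the $X_j$ are non-empty. The same argument on complements shows that at most $4\lambda/\varepsilon+|R|$ of the $Y_j$ are non-empty.

Discard all these indices. The membership of each vertex now changes at most once along the sequence. By Ramsey's theorem, reversing the order if needed, we obtain a subsequence $U_1,\dots,U_k$ in which $U_l-U_j$ is non-empty and cheap whenever $j<l$. The sets $U_{j+1}-U_j$ partition $U_k-U_1$. This contradicts Observation 2.1. □

A solid set $U$ is *light* if $d(U)<\lambda/2$. It is *admissible* if $d(U\cup K)\le\lambda$ for some union of zones $K$ disjoint from $U$, possibly empty. Admissible sets have value at most $2\lambda$.

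**Corollary 4.2**

(i) *Each vertex lies in boundedly many light sets.*

(ii) *There are $O(n^3)$ admissible sets.*

(iii) *There is $\mu\in[\lambda/k,\lambda/2]$ such that boundedly many solid sets have value below $\mu$. Moreover, if $\mu<\lambda/2$, then there are $m_0:=k\lambda/\varepsilon+k^3$ disjoint non-empty sets of value at most $\mu$.*

***Proof*** Differences of light sets are cheap, so (i) follows from Lemma 4.2.

For (ii), only $O(1)$ sets have $d(U\cup K)=0$. For the others, fix $K$, a vertex of $U$, and an oriented edge of a fixed spanning forest that leaves $U\cup K$. There are $O(n^2)$ choices. If $U_1$ and $U_2$ share these choices, then this edge makes posimodularity strict for $U_1\cup K$ and $U_2\cup K$. So one of $U_1-U_2$ and $U_2-U_1$ is cheap. Lemma 4.2 now bounds the size of antichains, and Dilworth's theorem leaves $O(n)$ sets for each choice.

For (iii), let $c$ be the bound in (i), and let $m'=m'(k,m_0+2c)$. If there are fewer than $m'$ light sets, take $\mu=\lambda/2$. Otherwise, let $\mu$ be the largest value among the $m'$ lightest. These sets include a homogeneous sequence of length $m_0+2c$. A vertex in two of its middle $m_0$ sets would lie in more than $c$ sets, so the middle sets are disjoint. One of them avoids $R$, which gives $\mu\ge\lambda/k$. □

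### 4.3 Proof of Theorem 1.2

The lower bound was proved in Section 4.1. For the upper bound, we count the optimum partitions $(V_1,\dots,V_k)$ themselves.

*Step 1: Pieces and branches.* Refine the partition by repeatedly splitting a class into two non-empty sets joined by weight less than $\varepsilon$. Call the final classes *pieces*. If we ever reached $k^2$ classes, then the $k-1$ lightest would have total value at most $(k-1)(\lambda/k+2\varepsilon)<\lambda$. By Observation 2.1, there are therefore fewer than $k^2$ pieces. The total weight between pieces is at most $k\lambda$.

Let $H$ be the graph whose nodes are the pieces and a root $\rho$. Join two pieces if the weight between them is at least $\varepsilon$. Join $\rho$ to the pieces that meet $R$. Note that pieces of the same part are non-adjacent.

Let $d'$ be the cut function of $G$ after deleting the edges between non-adjacent pieces. Then

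$$d'\le d\le d'+\eta,\qquad\text{where }\eta:=k^4\varepsilon=\lambda/(4k^2).$$

Together with (3), this shows that $H$ is connected.

A *branch* at a piece $Q$ is a component of $H-Q$ that does not contain $\rho$. We identify a set of pieces with its union, so branches avoid $R$. Let $D(Q)$ be the union of $Q$ and its branches. It consists of the pieces that cannot be reached from $\rho$ without visiting $Q$. The sets $D(Q)$ are distinct, form a laminar family, and determine the pieces. Every edge of $H$ that leaves $D(Q)$ starts at $Q$. Hence

$$d'(Q)=d'(D(Q))+\sum_{B\text{ branch at }Q}d'(B),\qquad \sum_{Q\subseteq V_i}d'(Q)=d'(V_i)\le\lambda. \tag{4}$$

**Claim 4.2** *Every branch is solid, and every $D(Q)$ is admissible.*

***Proof*** Each of these sets induces a connected subgraph of $H$. So do the remaining nodes, including $\rho$. Since every cut inside a piece has weight at least $\varepsilon$, both conditions of solidity follow.

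Let $Q\subseteq V_i$. Suppose $Q$ has a branch, or $V_i$ has another piece of value at least $\lambda/k$. Then (3) and (4) give $d(D(Q))\le\lambda-\lambda/k+2\eta<\lambda$, and we take $K=\emptyset$. Otherwise, $D(Q)=Q$, and $K=V_i-Q$ is a union of zones. □

*Step 2: Recovering the partition.* Call a branch *costly* if its value is at least $\mu$.

**Claim 4.3** *There are $O(n^{6k+\beta})$ optimum partitions with $\beta$ costly branches.*

***Proof*** Fix the abstract graph $H$ and the part containing each piece. Also fix which branches are costly and which sets $D(Q)$ are light. There are $O(1)$ choices. By (4), each part has at most two pieces for which $D(Q)$ is not light. By Corollary 4.2(ii), these sets can be chosen in $O(n^{6k})$ ways.

Let $B$ be a branch or the set $V$. Call $Q$ a *top piece* of $B$ if $D(Q)$ is maximal among the sets $D(\cdot)$ inside $B$. These maximal sets partition $B$, and every piece is a top piece of exactly one such $B$. Edges of $H$ between these sets join their top pieces. So the top pieces of a branch induce a connected subgraph of $H$, and so do the top pieces of $V$ together with $\rho$.

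Let $Q$ and $Q'$ be adjacent top pieces of $B$. Suppose $D(Q)$ is known and $D(Q')$ is light. Then $D(Q')$ receives weight at least $\varepsilon$ from $\delta(D(Q))$, whose total weight is at most $2\lambda$. By Corollary 4.2(i), this leaves $O(1)$ possibilities for $D(Q')$.

It remains to start this propagation. By Corollary 4.2(i), one known vertex of a light set leaves $O(1)$ possibilities for that set. For $B=V$, we use the vertices of $R$. A branch that is not costly has $O(1)$ possibilities by Corollary 4.2(iii), and we use its first vertex. For a costly branch, we choose one of its vertices in at most $n$ ways. □

*Step 3: Counting costly branches.* Let $a_i$ be the number of pieces of $V_i$ that avoid $R$. Let $b_i$ be the number of costly branches at pieces of $V_i$. Each branch has its own top piece, so

$$\beta=\sum_ib_i\le\sum_ia_i. \tag{5}$$

**Claim 4.4** *We have $a_i,b_i\le k-1$ for every $i$. Moreover, $a_i+2b_i\le k+3$ for all but at most one $i$.*

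***Proof*** Write $U=V_i$, $a=a_i$, and $b=b_i$. Let $Q_1,\dots,Q_a$ be the pieces of $U$ that avoid $R$. By (3) and (4), a union of pieces of $U$ is cheap if it omits some $Q_j$. Observation 2.1 gives $a\le k-1$.

For a costly branch $B$ at a piece $Q\subseteq U$, let $Y(B)$ be the union of the components of $H-U$ that lie in $B$ and are adjacent to $Q$. All edges of $H$ that leave $Y(B)$ go to $U$, and

$$d'(Y(B))\ge d'(B)\ge\mu-\eta.$$

The sets $Y(B)$ are disjoint. This is clear for branches at the same piece. For branches at distinct pieces $Q$ and $Q'$, a shared component would be adjacent to both pieces and separated from $\rho$ by each. A shortest path from $\rho$ to $\{Q,Q'\}$ shows that this is impossible.

A union of some but not all of the $Y(B)$ therefore has value at most $\lambda-\mu+2\eta<\lambda$. Observation 2.1 gives $b\le k-1$.

If $b\le2$, then $a+2b\le k+3$. So let $b\ge3$. Then $3(\mu-\eta)\le\lambda$, and hence $\mu<\lambda/2$.

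Consider the $m_0$ disjoint sets from Corollary 4.2(iii). At least $k^3$ of them contain at most weight $\varepsilon$ of the edges between pieces. Intersect each of these with a piece that it meets. By the pigeonhole principle, some piece $Q^*$ contains disjoint non-empty sets $Z_1,\dots,Z_k$ of value at most $\mu+\varepsilon$. The choice of $Q^*$ does not depend on $i$. The part containing $Q^*$ is the allowed exception, so assume $Q^*\not\subseteq U$.

Let $Y_0,\dots,Y_{b-2}$ be distinct sets $Y(B)$ that avoid $Q^*$. For $0\le x\le\max(a-1,0)$ and $0\le z\le y\le b-2$, we build a partition as follows. Take the parts $Y_1,\dots,Y_y$, the parts $Z_1,\dots,Z_z$, and the part

$$C=\overline U-(Y_0\cup\dots\cup Y_y)-(Z_1\cup\dots\cup Z_z).$$

- If $x=0$, add the part $U\cup Y_0$. This gives $y+z+2$ parts.
- If $x\ge1$, add the parts $Y_0$, $Q_1,\dots,Q_x$, and the rest of $U$. This gives $x+y+z+3$ parts.

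Suppose $a+2b\ge k+4$. Then some choice of $x,y,z$ gives exactly $k$ parts. The set $C$ contains $Z_k$, so it is non-empty. Using $z\le y\le k-2$, we obtain

$$d(C)\le\lambda-(y+1)(\mu-\eta)+\eta+z(\mu+\varepsilon)\le\lambda-\mu+k(\eta+\varepsilon)<\lambda.$$

Also $d(U\cup Y_0)\le\lambda-\mu+2\eta<\lambda$ and $d(Z_j)\le\mu+\varepsilon<\lambda$. The remaining parts were shown above to be cheap. We have found a $k$-partition into cheap sets, a contradiction. □

By (5) and Claim 4.4,

$$3\beta\le\sum_i(a_i+2b_i)\le(k-1)(k+3)+3(k-1)\le k^2+5k.$$

Claim 4.3 now gives $O(n^{k^2/3+8k})$ optimum partitions. □

## 5 Conclusion

For fixed $k$, listing all optimum minmax cut-sets requires an exponent that is quadratic in $k$. The number of these cut-sets has leading coefficient $1/2$ in the exponent for hypergraphs and $1/3$ for graphs. We have determined the linear term only for hypergraphs with generic weights, and we have not tried to control the constant factors, which are very large in Section 4. It remains open to find the exact exponents in Theorems 1.1 and 1.2, and to decide whether the coefficient $1/3$ holds for hypergraphs of every fixed rank.

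## References

1. Anstee, R., Rónyai, L., Sali, A.: Shattering news. Graphs Combin. **18**, 59–73 (2002)
2. Beideman, C., Chandrasekaran, K., Wang, W.: Counting and enumerating optimum cut sets for hypergraph $k$-partitioning problems for fixed $k$. In: ICALP, pp. 16:1–16:18 (2022). arXiv:2204.09178
3. Chandrasekaran, K., Chekuri, C.: Min–max partitioning of hypergraphs and symmetric submodular functions. Combinatorica (2023). doi:10.1007/s00493-023-00021-y
4. Chung, F., Graham, R., Frankl, P., Shearer, J.: Some intersection theorems for ordered sets and graphs. J. Combin. Theory Ser. A **43**, 23–37 (1986)
5. Cong, Y., Xu, C.: Sharp bounds on the number of small cuts. arXiv:2609.10255 (2026)
6. Geelen, J., Gerards, B., Whittle, G.: Tangles, tree-decompositions and grids in matroids. J. Combin. Theory Ser. B **99**, 657–667 (2009)
7. Gupta, A., Harris, D., Lee, E., Li, J.: Optimal bounds for the $k$-cut problem. arXiv:2005.08301 (2020)
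8. Kane, D., Tao, T.: A bound on partitioning clusters. Electron. J. Combin. **24**(2) (2017)
9. Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. London Math. Soc. **36**, 445–450 (1961)
10. Picard, J.-C., Queyranne, M.: On the structure of all minimum cuts in a network and applications. Math. Program. Study **13**, 8–16 (1980)
11. Robertson, N., Seymour, P.: Graph minors. X. Obstructions to tree-decomposition. J. Combin. Theory Ser. B **52**, 153–190 (1991)
12. Thorup, M.: Minimum $k$-way cuts via deterministic greedy tree packing. In: STOC, pp. 159–166 (2008)
13. Tutte, W.T.: On the problem of decomposing a graph into $n$ connected factors. J. London Math. Soc. **36**, 221–230 (1961)
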